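\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}

\newcommand{\emd}{\mathrm{EMD}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\mm}{\mathrm{mm}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Otil}{\tilde O}

\title{Truly Subquadratic Earth Mover's Distance\\ with a Subexponential Loss in the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beretta and Rubinstein showed that the Earth Mover's Distance (EMD) between two distributions on $n$ points, under arbitrary costs in $[0,1]$, can be estimated within $\pm\gamma$ in time $O(n^{2-\varepsilon})$ for some $\varepsilon=\varepsilon(\gamma)>0$. The saving $\varepsilon$ given by their proof is at best exponentially small in $1/\gamma$. We give an algorithm with
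\[
\varepsilon=\exp\Big(-2^{O\left(\sqrt{\log(1/\gamma)\log\log(1/\gamma)}\right)}\Big)=\exp\big(-(1/\gamma)^{o(1)}\big).
\]
\begin{itemize}
\item The bound is unconditional, applies to running time as well as queries, and does not use the triangle inequality.
\item The same saving holds for estimating, within $\pm\gamma n$, the size of a maximum bipartite matching from the adjacency matrix, with or without a knapsack constraint.
\end{itemize}
\end{abstract}

\section{Introduction}

The \emph{Earth Mover's Distance} measures how cheaply one probability distribution can be transported onto another. For distributions $\mu,\nu$ and a cost function $d$, it is
\[
\emd(\mu,\nu)=\min\big\{\E_{(x,y)\sim\pi}[d(x,y)] \;:\; \pi \text{ has marginals } \mu \text{ and } \nu\big\}.
\]
If both supports have size $n$, there are $n^2$ relevant costs. Beretta and Rubinstein \cite{BR24} proved that most of them need not be read: for each constant $\gamma>0$, additive error $\gamma$ is achievable in time $O(n^{2-\varepsilon})$ with $\varepsilon=\varepsilon(\gamma)>0$. Azarmehr, Behnezhad, Roghani and Rubinstein \cite{ABRR25} then proved that $\varepsilon(\gamma)$ must tend to $0$ with $\gamma$. What remains to be determined is how fast.

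The algorithm of \cite{BR24} is built from nested oracles. The bound on the exponent of these oracles is multiplied by a constant in each of at least $\gamma^{-3}$ iterations, so the saving it guarantees is at most $2^{-\Omega(\gamma^{-3})}$. This kind of loss may look unavoidable. Augmenting paths can have $1/\gamma$ edges, and paying one constant factor per edge already gives $2^{-\Omega(1/\gamma)}$. Our main result shows that far fewer factors have to be paid. Throughout, logarithms are in base $2$ and
\[
L(\gamma):=2^{\sqrt{\log(1/\gamma)\,\log\log(1/\gamma)}}=(1/\gamma)^{o(1)} .
\]

\begin{theorem}[Main Theorem]\label{thm:emd}
For each constant $\gamma\in(0,1/4]$ there are $\varepsilon\geq\exp(-L(\gamma)^{O(1)})$ and an algorithm with the following guarantee. It has sample access to distributions $\mu,\nu$ of support size at most $n$, and query access to a cost function $d$ with values in $[0,1]$. It draws $O(n/\gamma^2)$ samples, runs in time $O(n^{2-\varepsilon})$, and with high probability returns a number within $\gamma$ of $\emd(\mu,\nu)$.
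\end{theorem}

The $O(1)$ in the bound on $\varepsilon$ is an absolute constant. In particular, for every $c>0$ and all small enough $\gamma$, the saving exceeds $2^{-\gamma^{-c}}$. As in \cite{BR24}, the constant in front of the running time depends on $\gamma$. Ours is of tower type, so the improvement concerns the exponent of $n$ only. We do not know whether $\varepsilon$ can be polynomial in $\gamma$.

\paragraph{Distributions with large support.}
The extension in \cite{BR24} to distributions that are only close to having small support carries over.

\begin{corollary}\label{cor:close}
Let $d$ be a metric with values in $[0,1]$, and let each of $\mu,\nu$ be within EMD $\alpha$ of some unknown distribution of support size at most $n$. Then, with high probability, the algorithm of Theorem~\ref{thm:emd} has error at most $4\alpha+\gamma$.
\end{corollary}

\paragraph{Matching under a budget.}
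We also improve the graph version of the main theorem of \cite{BR24}.

\begin{theorem}[Main theorem, graph version]\label{thm:knapsack}
For each constant $\gamma\in(0,1/4]$ there are $\varepsilon\geq\exp(-L(\gamma)^{O(1)})$ and an $O(n^{2-\varepsilon})$-time algorithm with the following guarantee. Given a budget $B\geq0$ and query access to the adjacency matrix and the non-negative edge costs of an $n$-vertex bipartite graph, it estimates within $\pm\gamma n$, with high probability, the largest size of a matching of cost at most $B$.
\end{theorem}

\subsection{Related Work}

\paragraph{Additive approximation of EMD.}
Sinkhorn's algorithm \cite{AWR17} and combinatorial methods \cite{LMR19} achieve constant additive error in near-quadratic time. The first truly subquadratic algorithm for general costs is that of \cite{BR24}. For Euclidean costs, even a $(1+\gamma)$-multiplicative approximation is possible in truly subquadratic time \cite{AZ23}, by geometric methods.

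\paragraph{Sublinear matching algorithms.}
The work closest to ours is by Bhattacharya, Kiss and Saranurak \cite{BKS23}, on which \cite{BR24} builds. They estimate the maximum matching size of a general graph within $\pm\gamma n$ in time $n^{2-\Omega_\gamma(1)}$. They leave the saving unspecified, and their analysis also multiplies the exponent by a constant at least $\Omega(1/\gamma)$ times. We know of no earlier saving of the form $2^{-o(1/\gamma)}$, even for unweighted bipartite graphs.

\paragraph{Lower bounds.}
That the saving must vanish with $\gamma$ was shown for adjacency lists in \cite{BRR24}, and for adjacency matrices and EMD in \cite{ABRR25}. In bipartite graphs of small maximum degree $\Delta$ the dependence on $\gamma$ is settled: $\Delta^{\Omega(1/\gamma)}$ adjacency-list queries are necessary \cite{BRR23b}, and Cohen and Roghani \cite{CR26} recently showed that $\Delta^{O(1/\gamma)}$ suffice.

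\paragraph{Techniques we borrow.}
Our sparsification step (Lemma~\ref{lem:container}) adapts the preprocessing of \cite[Section 4.2]{BKS23}, which in turn develops an idea from \cite{BRR23a}. We view its output as a graph container in the spirit of \cite{KW82}. Lemma~\ref{lem:predictors} is a nested energy-increment argument, as in the strong regularity lemma \cite{AFKS00}, and replacing a complex function by a simple model of it is as in \cite{TTV09}. Lemma~\ref{lem:round} is a standard local form of the Hopcroft--Karp algorithm \cite{HK73}; compare \cite{APRSU10}. We remove weights by the unfolding of \cite{KLST01}. What is new is the multi-level template and the path-shortening argument that analyses it.

\section{Technical Overview}

A standard reduction turns EMD into unweighted bipartite matching with essentially the same accuracy. Our main technical result is therefore the following. Here $\mm(G)$ is the size of a maximum matching of $G$.

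\begin{theorem}\label{thm:matching}
For each constant $\gamma\in(0,1/4]$ there are $\varepsilon\geq\exp(-L(\gamma)^{O(1)})$ and an $O(n^{2-\varepsilon})$-time algorithm with the following guarantee. Given adjacency-matrix access to a bipartite graph $G$ with $n$ vertices on each side, with high probability it estimates $\mm(G)$ within $\pm\gamma n$. It also returns an oracle, with query time $O(n^{1.1})$, for a matching of size at least $\mm(G)-\gamma n$.
\end{theorem}

\paragraph{Where the exponent is lost.}
Say that a set or a matching has \emph{exponent} $x$ if it can be queried in time $\Otil(n^{1+x})$. Suppose that we look for edges between sets $A$ and $B$ of exponent $x$. We can afford to evaluate these sets on $n^{1-2x}$ vertices. This is enough to write down either a matching with many edges in $A\times B$, or a \emph{container}: an induced subgraph of degree $n^{O(x)}$ that contains almost all of $A\cup B$.

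Searching this container for edges between sets of exponent $x'$ produces a matching of exponent $x'+O(x)$. In \cite{BKS23,BR24} one has $x'=x$, so every search multiplies the exponent by a constant. If $x'\gg x$, however, the search is nearly free. This suggests arranging all objects in \emph{levels} with exponents $x_1\ll x_2\ll\dots\ll x_S$, where each level searches only the containers of lower levels. The saving is then exponentially small in the number of levels, but only polynomially small in the number of searches per level. Our task is to show that few levels suffice.

\subsection{A Template Algorithm}

One phase of the algorithm starts from a matching $M$ and keeps a partition of the vertices into constantly many cells at each level. It tries every pair $(A,B)$ of unions of cells, finds containers and matchings for it, refines the partitions accordingly, and repeats. Containers are explicit, so a container found at a high level can be used to refine the low levels too. The output is the union $H$ of all matchings found. We show that $H$ closes a $1/L(\gamma)^{O(1)}$ fraction of the gap $\mm(G)-|M|$.

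\paragraph{Staircases.}
Suppose that it does not. A minimum vertex cover of $H$ then gives a cut $f:V\to\{0,1\}$ that goes from $1$ to $0$ along most augmenting paths of $G$, but across few edges of $M$. Let $g_t$ be the average of $f$ over the cells of level $t$, and threshold it to get a cut at level $t$. This cut cannot go from $1$ to $0$ on an edge of a lower-level container, as we would have found such edges. On the other hand, an edge outside its own container has an endpoint whose side is known explicitly, and all lower levels agree on that side. We call such an endpoint a \emph{pin}.

On each augmenting path, these two facts produce nested intervals with pinned ends, one per level. Each interval is strictly longer than the one below it. This is already contradictory when there are more than $O(1/\gamma)$ levels, but we want to use far fewer.

\paragraph{Shortening the paths.}
Use only $k$ levels for the staircase. A typical step of it covers about a $1/k$ fraction of the path. By symmetry, say that the cut $U$ of that level equals $1$ at the start of the step and is pinned to $0$ at the end. Then the average of $U$ at \emph{every} lower level is non-negligible at the start and negligible at the end. So we are back in the original situation, on paths that are about $k$ times shorter, and we can repeat the argument with the next $k$ levels.

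The difficulty is that the new drop may be tiny, so that the few cut edges of $M$ might account for it. They can do so only if the step passes through cells in which our paths are much denser than the size of the drop. In that case the next step of the staircase has a larger drop. The drop can double only $O(\log(1/\gamma))$ times in a row, so many steps are usable. Each of the $D$ rounds of shortening thus loses a $\mathrm{polylog}(1/\gamma)$ factor, and we need $k\approx(1/\gamma)^{1/D}$. Balancing the two gives $L(\gamma)$.

\subsection{Implementing the Template in Sublinear Time}

The cut $f$ and everything derived from it appear only in the analysis. The algorithm just enumerates constantly many pairs of sets. To implement it we need a routine that finds sparse containers, and a known matching oracle for low-degree graphs. Since $H$ has constant degree, we can extract an almost maximum matching from it without increasing the exponent.

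\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes notation and parameters. Section~\ref{sec:template} states the template and proves that it makes progress. Section~\ref{sec:implement} implements it, and Section~\ref{sec:main} derives the theorems above.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V_0\cup V_1,E)$ be bipartite with $|V_0|=|V_1|=n$, and let $V=V_0\cup V_1$. We write edges as $(u,v)$ with $u\in V_0$. For $A\subseteq V_0$ and $B\subseteq V_1$, the subgraph induced by $A\cup B$ is $G[A,B]$. In running times and degree bounds, $O(\cdot)$ hides factors depending on $\gamma$, and $\Otil(\cdot)$ also hides powers of $\log n$ depending on $\gamma$. We assume that $n$ is large in terms of $\gamma$, and abbreviate ``with high probability'' as whp.

\paragraph{Parameters.}
Decreasing $\gamma$ by at most an absolute constant factor, we may assume that $\lambda=\log(1/\gamma)$ is an integer larger than a suitable absolute constant. Set
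\begin{gather*}
D=1+\big\lceil\sqrt{\lambda/\log\lambda}\,\big\rceil,\quad K=100\lambda^2,\quad k=K^3\big\lceil(8/\gamma)^{1/(D-1)}\big\rceil,\quad S=kD,\quad C=K^{14D},\\
\zeta=\gamma^8,\qquad \xi=\zeta^{4D},\qquad \eta=\zeta^{30D},\qquad q=\zeta^{-63D},\qquad N=q^D .
\end{gather*}
Then $k,S,C\leq L(\gamma)^{O(1)}$ and $\log N=O(\lambda^2)$. In particular $K,k,S,C\leq 1/(16\gamma)$.

\paragraph{Partitions.}
Let $\cF$ be a partition of $V$. A set is \emph{$\cF$-measurable} if it is a union of cells, and a function is $\cF$-measurable if it is constant on cells. For $f:V\to\mathbb R$, the function $\E[f\mid\cF]$ maps each vertex to the average of $f$ over its cell. Norms are not normalized, so $\|f\|_1=\sum_v|f(v)|$.

\begin{definition}[Witnesses and containers]
Let $A\subseteq V_0$ and $B\subseteq V_1$. A \emph{witness} for $(A,B)$ is a matching of $G$ with at least $\xi^7n$ edges in $A\times B$. A \emph{container} for $(A,B)$ is a pair $A'\subseteq V_0$, $B'\subseteq V_1$ with $|A\setminus A'|+|B\setminus B'|\leq\xi n$. Its \emph{degree} is the maximum degree of $G[A',B']$.
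\end{definition}

\begin{definition}[Oracles and exponents]
Given a vertex, an oracle for a set reports membership, an oracle for a partition reports a label identifying the cell, and an oracle for a matching reports the partner or $\bot$. An object has \emph{exponent} $x$ if we hold an oracle for it with worst-case query time $\Otil(n^{1+x})$. It is \emph{explicit} if it is stored as a table.
\end{definition}

We use the following two results.

\begin{lemma}[{\cite[Lemma 4.2]{BKS23}}, with constant accuracy]\label{lem:lowdeg}
Suppose that we have adjacency-matrix access to a graph $G'$ on $2n$ vertices with a known degree bound $\Delta$, and a membership oracle with query time $T\geq n$ for a vertex set $Z$. In time $\Otil(\Delta^2T)$ we can construct, whp, an oracle with worst-case query time $\Otil(\Delta^2T)$ for a matching in $G'[Z]$ of size at least $\mm(G'[Z])/2-\xi n$.
\end{lemma}

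\begin{lemma}[\cite{HK73}]\label{lem:hk}
Let $P$ be a shortest augmenting path for a matching $M$. Every augmenting path for $M\oplus P$ is at least as long as $P$, and is strictly longer if it shares a vertex with $P$.
\end{lemma}

\section{A Template Algorithm}\label{sec:template}

Algorithm~\ref{alg:template} describes one phase. It receives a matching $M$. We let $\sigma(v)$ be the partner of $v$ in $M$, with $\sigma(v)=v$ if $v$ is free. This section is purely combinatorial. Its conclusion holds however Steps 1 and 2 are carried out, and the degrees of the containers play no role.

\begin{algorithm}[ht]
\caption{One phase of the template.}\label{alg:template}
\textbf{Input:} a matching $M$ of $G$.

For each \emph{level} $t\in\{1,\dots,S\}$, let $\cF^0_t$ classify the vertices by their side and by whether they are free.

For each \emph{round} $r=0,\dots,N-1$:
\begin{itemize}
\item \textit{Step 1.} For every level $t$ and all $\cF^r_t$-measurable $A\subseteq V_0$, $B\subseteq V_1$, find a witness or a container for $(A,B)$. Assign level $t$ to it.
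\item \textit{Step 2.} For all such $t,A,B$ and every container $(A',B')$ of this round with level less than $t$, let $G'=G[A\cap A',B\cap B']$. Find a matching in $G'$ of size at least $\mm(G')/2-\xi n$. Assign level $t$ to it.
\item \textit{Step 3.} The \emph{level-$t$ signature} of a vertex $v$ consists of
\begin{enumerate}[(a)]
\item the cell of $v$ in $\cF^r_t$;
\item for each container $(A',B')$ of this round, of any level, whether $v\in A'\cup B'$;
\item for each matching of this round with level at most $t$, witnesses included, the cell in $\cF^r_t$ of the partner of $v$, or $\bot$ if there is none.
\end{enumerate}
Let $\cF^{r+1}_t$ classify each vertex $v$ by the ordered pair of level-$t$ signatures of $v$ and $\sigma(v)$.
\end{itemize}
\textbf{Output:} the union $H$ of $M$ and all matchings found in Steps 1 and 2.
\end{algorithm}

By induction on $r$, the partition $\cF^r_t$ refines both $\cF^{r-1}_t$ and $\cF^r_{t-1}$, and $\sigma$ maps each of its cells onto a cell.

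\paragraph{Analysis.}
The rest of the section proves the following.

\begin{theorem}\label{thm:phase}
Let $\phi=\mm(G)-|M|$. If $\phi\geq\gamma n$, then $\mm(H)\geq|M|+\phi/C$.
\end{theorem}

\paragraph{Proof roadmap.}
We assume throughout that $\phi\geq\gamma n$ and $\mm(H)<|M|+\phi/C$. In Section~\ref{sec:predictors} we derive a family of functions from a vertex cover of $H$, and discard the few augmenting paths on which they misbehave. In Section~\ref{sec:stairs} we find a staircase on each remaining path. In Section~\ref{sec:shorten} we use the staircases to shorten the paths repeatedly, until we reach a contradiction.

\subsection{A Cut and Its Predictors}\label{sec:predictors}

For $f:V\to\mathbb R$ put $\partial f(v)=|f(v)-f(\sigma(v))|$. Since $\sigma$ permutes the cells of $\cF^r_t$, averaging over these cells commutes with composing with $\sigma$. Hence averaging does not increase $\|\partial f\|_1$.

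By K\H{o}nig's theorem, $H$ has a vertex cover $X$ with $|X|<|M|+\phi/C$. Let $f_\emptyset$ be the indicator of $(V_0\setminus X)\cup(V_1\cap X)$. Then
\begin{equation}\label{eq:closed}
f_\emptyset(u)\leq f_\emptyset(v)\qquad\text{for all }(u,v)\in H .
\end{equation}
As $X$ covers $M$, the difference $|X|-|M|$ counts the free vertices in $X$ and the edges of $M$ with both ends in $X$. Therefore
\begin{equation}\label{eq:small}
\tfrac12\|\partial f_\emptyset\|_1+\sum_{u\in V_0\text{ free}}(1-f_\emptyset(u))+\sum_{v\in V_1\text{ free}}f_\emptyset(v)<\phi/C .
\end{equation}

Split the levels into $D$ blocks $J_1,\dots,J_D$ of $k$ consecutive levels, where $J_1$ is the highest block and $J_D$ the lowest. A \emph{threshold} is a multiple of $\zeta$ in $[0,1]$. A \emph{word} is a sequence of at most $D$ letters, whose $j$-th letter is $(t,\theta,+)$ or $(t,\theta,-)$ for some $t\in J_j$ and some threshold $\theta$. A pair $(w,t)$ is \emph{admissible} if $w$ has length $j-1$ and $t\in J_j$, for some $j\leq D$. The number of triples $(w,t,\theta)$ with $(w,t)$ admissible is at most $2(4k/\zeta)^D\leq\zeta^{-2D}$.

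We define a function $f_w:V\to[0,1]$ for every word $w$, starting from $f_\emptyset$. For each admissible $(w,t)$, the next lemma chooses a \emph{predictor} $g_{w,t}$ of $f_w$. With $\clip(y)=\min\{1,\max\{0,y\}\}$, we then define the \emph{ramps}
\[
U^{\pm}_{w,t,\theta}=\clip\Big(\pm\frac{g_{w,t}-\theta}{\zeta}-1\Big),
\qquad\text{and set}\qquad
f_{w(t,\theta,+)}=U^+_{w,t,\theta},\quad f_{w(t,\theta,-)}=1-U^-_{w,t,\theta}.
\]
Both $f_{w(t,\theta,+)}$ and $f_{w(t,\theta,-)}$ are non-decreasing, $(1/\zeta)$-Lipschitz functions of $g_{w,t}$.

\begin{lemma}\label{lem:predictors}
There are a round $r<N$ and a choice of predictors such that, for every admissible $(w,t)$, we have $g_{w,t}=\E[f_w\mid\cF^{r'}_t]$ for some $r'\leq r$, and $\|g_{w,t}-\E[f_w\mid\cF^{r+1}_t]\|_1\leq\eta n$.
\end{lemma}

\begin{proof}
We construct nested intervals $[0,N]=R_0\supseteq R_1\supseteq\dots\supseteq R_D$, where $R_j$ has length $q^{D-j}$. Suppose that $R_{j-1}$ is chosen and that $f_w$ is defined for all words of length $j-1$. Consider the energy
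\[
\Psi(i)=\sum_{|w|=j-1}\ \sum_{t\in J_j}\big\|\E[f_w\mid\cF^i_t]\big\|_2^2 .
\]
It is non-decreasing in $i$ and lies in $[0,2n\zeta^{-2D}]$. Cut $R_{j-1}$ into $q$ equal intervals. On one of them, which we call $R_j$, the energy grows by at most $2n\zeta^{-2D}/q\leq\eta^2n/2$. Let $r_j$ be its left end, and put $g_{w,t}=\E[f_w\mid\cF^{r_j}_t]$. This defines $f_w$ for words of length $j$. For every integer $i\in R_j$, Pythagoras' theorem and Cauchy--Schwarz give
\[
\big\|g_{w,t}-\E[f_w\mid\cF^i_t]\big\|_1\leq\sqrt{2n\cdot\eta^2n/2}=\eta n .
\]
Finally, let $r$ be such that $R_D=[r,r+1]$.
\end{proof}

Fix this round $r$. From now on we write $\cF_t=\cF^{r+1}_t$ and $\E_tf=\E[f\mid\cF_t]$. Note that $\E_s\E_t=\E_s$ for $s\leq t$, and that $\|\partial g_{w,t}\|_1\leq\|\partial f_w\|_1$. The sets
\[
A_{w,t,\theta}=\{u\in V_0:g_{w,t}(u)\geq\theta+\zeta\},\qquad B_{w,t,\theta}=\{v\in V_1:g_{w,t}(v)\leq\theta-\zeta\}
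\]
are $\cF^r_t$-measurable, so round $r$ processes this pair at level $t$.

\begin{lemma}\label{lem:nowitness}
Every matching $Y$ of round $r$ with level at most $t$ has fewer than $\xi^7n$ edges in $A_{w,t,\theta}\times B_{w,t,\theta}$.
\end{lemma}

\begin{proof}
Let $\viol(f)=\sum_{(u,v)\in Y}\max\{0,f(u)-f(v)\}$. Let $Y_0\subseteq V_0$ and $Y_1\subseteq V_1$ be the endpoints of the edges $(u,v)\in Y$ with $g_{w,t}(u)>g_{w,t}(v)$. By parts (a) and (c) of the signature, both sets are $\cF_t$-measurable. So $f_w$ and $\E_tf_w$ have the same sum on each of them, and
\[
\viol(g_{w,t})=\sum_{Y_0}g_{w,t}-\sum_{Y_1}g_{w,t}\leq\sum_{Y_0}f_w-\sum_{Y_1}f_w+\eta n\leq\viol(f_w)+\eta n .
\]
If $w$ is empty, then $\viol(f_w)=0$ by \eqref{eq:closed}. Otherwise $w=w'(t',\theta',\pm)$ with $t'>t$, and $\viol(f_w)\leq\viol(g_{w',t'})/\zeta$. Induction on the length of $w$ gives $\viol(g_{w,t})\leq2\eta n\zeta^{-(D-1)}$. Each edge in $A_{w,t,\theta}\times B_{w,t,\theta}$ contributes at least $2\zeta$. So there are at most $\eta\zeta^{-D}n<\xi^7n$ of them.
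\end{proof}

In particular, Step 1 of round $r$ returns a level-$t$ container for $(A_{w,t,\theta},B_{w,t,\theta})$. We call it $(A'_{w,t,\theta},B'_{w,t,\theta})$.

\paragraph{Good paths.}
Fix $\phi$ vertex-disjoint augmenting paths for $M$ in $G$, each directed from its end in $V_0$ to its end in $V_1$. Their edges outside $M$ lead from $V_0$ to $V_1$, and we call them \emph{forward edges}. Let
\[
\err(v)=\sum_{(w,t)}|g_{w,t}(v)-\E_tf_w(v)|+\#\big\{(w,t,\theta):v\in(A_{w,t,\theta}\setminus A'_{w,t,\theta})\cup(B_{w,t,\theta}\setminus B'_{w,t,\theta})\big\}.
\]
A vertex $v$ is \emph{bad} if $\err(v)>\zeta^2$, or if $\E_t\err(v)>\zeta^2$ for some level $t$. A forward edge is \emph{bad} if it lies in both $A_{w,t,\theta}\times B_{w,t,\theta}$ and $A'_{w,t',\theta}\times B'_{w,t',\theta}$, for some $w,\theta$ and $t'<t$. One of our paths is \emph{good} if it has at most $4/\gamma$ vertices, no bad vertex and no bad edge.

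\begin{lemma}\label{lem:good}
At least $\phi/4$ paths are good.
\end{lemma}

\begin{proof}
At most $\gamma n/2\leq\phi/2$ paths are too long. We have $\|\err\|_1\leq\zeta^{-2D}(\eta+\xi)n\leq2\zeta^4n$, so at most $2(S+1)\zeta^2n$ vertices are bad. The edges that are bad because of a given $(w,\theta,t,t')$ form a matching in a graph processed in Step 2. If there are $m$ of them, Lemma~\ref{lem:nowitness} gives $m/2-\xi n<\xi^7n$, and so $m\leq4\xi n$. Hence at most $4k\zeta^{2D}n$ edges are bad. Together, bad vertices and bad edges spoil at most $\gamma n/4\leq\phi/4$ paths.
\end{proof}

\subsection{Pins and Staircases}\label{sec:stairs}

The next lemma is where we use that containers are visible at all levels.

\begin{lemma}\label{lem:pin}
Let $(w,t)$ and $(w,t')$ be admissible with $t\leq t'$, let $s\leq t$ be any level, and let $v$ be a vertex that is not bad.
\begin{enumerate}[(i)]
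\item If $v\in V_0\setminus A'_{w,t',\theta}$, then $g_{w,t}(v)\leq\theta+2\zeta$ and $\E_sU^+_{w,t,\theta}(v)\leq2\zeta$.
\item If $v\in V_1\setminus B'_{w,t',\theta}$, then $g_{w,t}(v)\geq\theta-2\zeta$ and $\E_sU^-_{w,t,\theta}(v)\leq2\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i); the proof of (ii) is symmetric. By part (b) of the signature, the set $Z=V_0\setminus A'_{w,t',\theta}$ is measurable at every level. Each vertex of $Z$ has $g_{w,t'}<\theta+\zeta$ or $\err\geq1$. In both cases $\E_{t'}f_w\leq\theta+\zeta+\err$. Applying $\E_t$ gives $\E_tf_w\leq\theta+\zeta+\E_t\err$ on $Z$, and hence
\[
g_{w,t}\leq\theta+\zeta+\err+\E_t\err\qquad\text{on }Z .
\]
This proves the first claim. It also shows that $U^+_{w,t,\theta}\leq(\err+\E_t\err)/\zeta$ on $Z$. Applying $\E_s$ gives $\E_sU^+_{w,t,\theta}(v)\leq2\,\E_s\err(v)/\zeta\leq2\zeta$.
\end{proof}

Let $P$ be a subpath of a good path, let $w$ have length $j-1$ with $j<D$, and let $\theta$ be a threshold. At a level $t\in J_j$, a vertex is \emph{above} if $g_{w,t}>\theta+2\zeta$ there, and \emph{below} if $g_{w,t}<\theta-2\zeta$ there. The level $t$ is \emph{clean} for $P$ if
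\begin{itemize}
\item every vertex of $P$ is above or below;
\item the first vertex of $P$ is above and the last one is below;
\item the two ends of every edge of $P\cap M$ are both above or both below.
\end{itemize}

\begin{lemma}[Staircase]\label{lem:stairs}
Given $m\geq5$ levels that are clean for $P$, there are a sign, levels $\tau_1<\dots<\tau_h$ among the given ones with $h\geq(m-3)/2$, and distinct vertices $z_1,\dots,z_h$ of $P$ with the following properties. The vertices appear along $P$ in this order if the sign is $+$, and in the reverse order if it is $-$. If $U_i$ is the ramp $U^\pm_{w,\tau_i,\theta}$ with this sign, then
\begin{enumerate}[(i)]
\item $U_i=1$ on the part of $P$ between $z_1$ and $z_{i-1}$, ends included, for $i\geq2$;
\item $\E_sU_i(z_i)\leq2\zeta$ for all $i$ and all $s\in J_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the given levels be $t_1>\dots>t_m$. Call a vertex of $P$ a \emph{low $i$-pin} if it lies in $V_0\setminus A'_{w,t_{i'},\theta}$ for some $i'\leq i$. Call it a \emph{high $i$-pin} if it lies in $V_1\setminus B'_{w,t_{i'},\theta}$ for some $i'\leq i$. By Lemma~\ref{lem:pin} and cleanness, at level $t_i$ the low $i$-pins are below and the high $i$-pins are above.

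We define nested subpaths $I_i=[a_i,b_i]$, starting with $I_0=P$. Let $b_i$ be the first low $i$-pin of $I_{i-1}$, or $b_{i-1}$ if there is none. Let $a_i$ be the last high $i$-pin of $[a_{i-1},b_i]$, or $a_{i-1}$ if there is none. By induction, $b_i$ is $b_0$ or a low $i$-pin, and $a_i$ is $a_0$ or a high $i$-pin. So at level $t_i$ the vertex $a_i$ is above and $b_i$ is below.

Let $(u,v)$ be a forward edge of $I_i$. Since $u$ precedes $b_i$, it is not a low $i$-pin. Since $v$ follows $a_i$, it is not a high $i$-pin. Thus $(u,v)\in A'_{w,t_i,\theta}\times B'_{w,t_i,\theta}$. This edge is not bad, so for $i\geq2$ it does not lead from above to below at level $t_{i-1}$. By cleanness, neither does an edge of $M$. Shifting the index, we have shown:
\begin{equation}\label{eq:mono}
\text{for }1\leq i<m,\text{ no edge of }I_{i+1}\text{ leads from above to below at level }t_i .
\end{equation}

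Fix a vertex $p\in I_m$. Suppose first that $p$ is above at level $t_i$ for at least $(m-1)/2$ indices $i<m$. For each such $i$, \eqref{eq:mono} shows that all of $[p,b_{i+1}]$ is above at level $t_i$. As $b_i$ is below, it comes strictly after $b_{i+1}$. List these levels $t_i$ in increasing order as $\tau_1,\tau_2,\dots$, and let $z_1,z_2,\dots$ be the corresponding vertices $b_i$. They advance strictly along $P$. If $\tau_l=t_i$, then $z_1,\dots,z_{l-1}$ lie in $[p,b_{i+1}]$, which gives (i) with sign $+$. Now drop the last entry of the list. The remaining vertices $b_i$ differ from $b_0$, so each is a low $i$-pin, and Lemma~\ref{lem:pin} gives (ii).

Otherwise $p$ is below at level $t_i$ for at least $(m-1)/2$ indices $i<m$. For each such $i$, all of $[a_{i+1},p]$ is below, and $a_i$ comes strictly before $a_{i+1}$. The same argument, applied to the vertices $a_i$, gives the claim with sign $-$.
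\end{proof}

\subsection{Shortening the Paths}\label{sec:shorten}

For $U:V\to[0,1]$ and a level $t$, let $U^{[t]}$ be the pointwise minimum of $\E_sU$ over the levels $s\geq t$ in the block of $t$. Within a block, $U^{[t]}$ is non-decreasing in $t$. We need a standard stopping-time inequality.

\begin{lemma}\label{lem:stop}
For every $\rho>0$ we have $\E_t\big[U\cdot\one\{U^{[t]}\leq\rho\}\big]\leq\rho$ pointwise.
\end{lemma}

\begin{proof}
Partition $\{U^{[t]}\leq\rho\}$ into sets $T_s$ according to the least $s\geq t$ with $\E_sU\leq\rho$. The set $T_s$ is $\cF_s$-measurable, so $\E_t[U\one_{T_s}]=\E_t[\one_{T_s}\E_sU]\leq\rho\,\E_t\one_{T_s}$. Sum over $s$.
\end{proof}

The following definition is our induction hypothesis. It describes many short paths along which many predictors drop, by more than the edges of $M$ can account for.

\begin{definition}[Obstruction]
An \emph{obstruction of depth $j$} consists of a word $w$ of length $j-1$, a closed interval $\Theta\subseteq[0,1]$ of length $\beta\geq\gamma^5$, a number $\kappa>0$, a family $\cP$ of vertex-disjoint non-empty subpaths of good paths, and a set $J(P)\subseteq J_j$ for each $P\in\cP$. We require the following.
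\begin{enumerate}
\item[(O1)] $|\cP|\geq\phi/K^{5j}$. Each $P\in\cP$ has at most $(4/\gamma)(K^3/k)^{j-1}$ vertices, and $|J(P)|\geq k/K$.
\item[(O2)] If $P\in\cP$ runs from $a$ to $b$ and $t\in J(P)$, then $g_{w,t}(a)\geq\max\Theta$ and $g_{w,t}(b)\leq\min\Theta$.
\item[(O3)] For $t\in J_j$, let $\Gamma_t$ be the set of vertices on paths $P\in\cP$ with $t\in J(P)$. Then $\E_t\one_{\Gamma_t}\leq\kappa$ pointwise.
\item[(O4)] $\kappa\|\partial f_w\|_1/\beta\leq K^{9j}\phi/C$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:base}
There is an obstruction of depth $1$.
\end{lemma}

\begin{proof}
Take $w=\emptyset$, $\Theta=[1/3,2/3]$ and $\kappa=1$. Then (O3) is trivial, and (O4) follows from \eqref{eq:small}. The free vertices of each side form a union of cells, so the two sums in \eqref{eq:small} do not change when $f_\emptyset$ is replaced by $g_{\emptyset,t}$. Hence at each level of $J_1$, at most $3\phi/C$ good paths violate the inequalities in (O2). So at most $6\phi/C$ good paths violate them at more than half of these levels. Let $\cP$ consist of the other good paths, and let $J(P)$ be the set of levels at which $P$ satisfies the inequalities. By Lemma~\ref{lem:good}, $|\cP|\geq\phi/4-6\phi/C\geq\phi/K^5$.
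\end{proof}

\begin{lemma}\label{lem:step}
If $j<D$ and there is an obstruction of depth $j$, then there is one of depth $j+1$.
\end{lemma}

\begin{proof}
Take an obstruction of depth $j$, and write $g_t=g_{w,t}$.

\medskip\noindent\emph{A random threshold makes many levels clean.}
Choose $\theta$ uniformly among the thresholds in $\Theta$. There are at least $\beta/(2\zeta)$ of them. Let $P\in\cP$ and $t\in J(P)$. By (O2), the level $t$ can fail to be clean for $P$ in only two ways. First, a vertex $v$ of $P$ may have $|g_t(v)-\theta|\leq2\zeta$. For each $v$ this happens for at most $5$ thresholds. Second, an edge $\{v,\sigma(v)\}$ of $P\cap M$ may have one end above and the other below. For each such edge this happens for at most $\partial g_t(v)/\zeta$ thresholds. As $P$ has at most $4/\gamma$ vertices and $\zeta/\beta\leq\gamma^3$,
\[
\Pr[t\text{ is not clean for }P]\leq40\gamma^2+\frac2\beta\sum_{v\in P}\partial g_t(v).
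\]
The function $\partial g_t$ is $\cF_t$-measurable. So (O3), (O4) and (O1) give
\[
\frac1\beta\sum_{v\in\Gamma_t}\partial g_t(v)=\frac1\beta\sum_{v\in V}\E_t\one_{\Gamma_t}(v)\,\partial g_t(v)\leq\frac{\kappa\|\partial f_w\|_1}{\beta}\leq\frac{K^{14j}}{C}|\cP|\leq\frac{|\cP|}{K^{14}} .
\]
The expected number of pairs $(P,t)$ with $t\in J(P)$ not clean for $P$ is therefore at most $k|\cP|/(8K)$. So in expectation at most $|\cP|/4$ paths have fewer than $k/(2K)$ clean levels in $J(P)$.

Let $t_*=\min J_{j+1}$. Given $\theta$, call a vertex $v$ \emph{rare} if $U(v)=1$ and $U^{[t_*]}(v)\leq\gamma^4$ for one of the $2k$ ramps $U=U^\pm_{w,\tau,\theta}$ with $\tau\in J_j$. By Lemma~\ref{lem:stop}, at most $4k\gamma^4n$ vertices are rare. This is at most $|\cP|/4$, because $|\cP|\geq\phi/C\geq\gamma^2n$.

Call $P$ \emph{usable} if it has no rare vertex and has at least $k/(2K)$ clean levels in $J(P)$. In expectation, at least $|\cP|/2$ paths are usable.

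\medskip\noindent\emph{A usable path has many short steps.}
Fix $\theta$ and a usable path $P$, and let $|P|$ be its number of vertices. Apply Lemma~\ref{lem:stairs} to the clean levels in $J(P)$. We get a sign and $\tau_i,z_i,U_i$ for $i\leq h$, where $h\geq k/(5K)$.

For $3\leq i\leq h$, let $Z_i$ be the part of $P$ between $z_{i-2}$ and $z_{i-1}$, ends included. Then $U_i=1$ on $Z_i$. For $t\in J_{j+1}$, let $\rho(i,t)$ be the largest integer power of $2$ that is at most $\max_{v\in Z_i}U_i^{[t]}(v)$. As $P$ has no rare vertex, $\rho(i,t)$ is one of the $\Lambda=4\lambda+1$ powers of $2$ in $[\gamma^4,1]$. Note that $4\Lambda^2\leq K$.

For $3\leq i<h$, call $(i,t)$ \emph{flat} if $\rho(i+1,t)\leq\rho(i,t)$. For each $t$, any $\Lambda$ consecutive indices include a flat one, so at least $\lfloor(h-3)/\Lambda\rfloor\geq h/(2\Lambda)$ indices are flat. By averaging, at least $h/(4\Lambda)\geq h/K$ indices $i$ are flat for at least $k/(4\Lambda)$ levels $t$. For each of these $i$, the pigeonhole principle gives a value $\rho$ and a set $J'\subseteq J_{j+1}$ with
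\begin{equation}\label{eq:flat}
|J'|\geq k/K\qquad\text{and}\qquad\rho(i+1,t)\leq\rho(i,t)=\rho\quad\text{for all }t\in J' .
\end{equation}
Discard $i$ if $\tau_{i+1}-\tau_i>20K^2$, or if $Z_i\cup Z_{i+1}$ has more than $60K^2|P|/k$ vertices. The gaps $\tau_{i+1}-\tau_i$ sum to at most $k$, and each vertex lies in at most three of the sets $Z_i\cup Z_{i+1}$. So each rule discards at most $k/(20K^2)\leq h/(4K)$ indices. At least $h/(2K)\geq k/K^3$ indices remain.

For each remaining $i$, we say that $P$ \emph{offers} the triple $(\tau_i,\text{sign},\rho)$. These triples are distinct. To each offer we attach the set $J'$ and a subpath $P'$, defined as follows. Let $y\in Z_i$ maximize $U_i^{[\min J']}$, and let $P'$ be the part of $P$ between $y$ and $z_i$. Then $P'\subseteq Z_i\cup Z_{i+1}$, so $|P'|\leq K^3|P|/k$. For all $t\in J'$, the choice of $y$ and Lemma~\ref{lem:stairs}(ii) give
\begin{equation}\label{eq:drop}
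\E_tU_i(y)\geq\rho\qquad\text{and}\qquad\E_tU_i(z_i)\leq2\zeta .
\end{equation}
Moreover, each vertex $v$ of $P'$ lies in $Z_l$ for some $l\in\{i,i+1\}$. For this $l$ and all $t\in J'$, \eqref{eq:flat} gives
\begin{equation}\label{eq:thin}
v\in\Gamma_{\tau_l},\qquad U_l(v)=1,\qquad U_l^{[t]}(v)\leq2\rho .
\end{equation}

\medskip\noindent\emph{Many paths make the same offer.}
Independently of $\theta$, choose $(\tau,\text{sign},\rho)$ uniformly among the $2k\Lambda$ possible triples. Let $U=U^\pm_{w,\tau,\theta}$ be the ramp with this sign. The expected number of paths that offer the triple is at least
\[
\frac{|\cP|}2\cdot\frac{k/K^3}{2k\Lambda}\geq\frac{|\cP|}{K^4}.
\]
This number never exceeds $|\cP|$. So with probability at least $1/(2K^4)$, it is at least $|\cP|/(2K^4)\geq|\cP|/K^5$.

For a fixed level and sign, the ramps with different thresholds vary on non-overlapping ranges of $g_\tau$. Hence $\sum_\theta\|\partial U^\pm_{w,\tau,\theta}\|_1\leq\|\partial g_\tau\|_1/\zeta$, and the expectation of $\|\partial U\|_1$ is at most $2\|\partial f_w\|_1/\beta$. By Markov's inequality,
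\begin{equation}\label{eq:coarea}
\|\partial U\|_1\leq K^5\|\partial f_w\|_1/\beta
\end{equation}
fails with probability at most $2/K^5<1/(2K^4)$. We can therefore fix $\theta$ and a triple such that \eqref{eq:coarea} holds and at least $|\cP|/K^5$ paths offer the triple.

\medskip\noindent\emph{The new obstruction.}
Let $w'=w(\tau,\theta,\text{sign})$. Let $\cP'$ consist of the subpaths $P'$ attached to these offers, with $J(P')=J'$. Put
\[
\Theta'=\begin{cases}[\rho/4,\,3\rho/4]&\text{if the sign is }+,\\ [1-3\rho/4,\,1-\rho/4]&\text{if the sign is }-,\end{cases}
\qquad\beta'=\rho/2\geq\gamma^5,\qquad\kappa'=2K^3\rho\kappa .
\]
We have already checked (O1).

For (O2), recall that $|g_{w',t}-\E_tf_{w'}|\leq\zeta^2$ on good paths, and note that $2\zeta+\zeta^2\leq\rho/4$. If the sign is $+$, then $P'$ runs from $y$ to $z_i$ and $f_{w'}=U$. If it is $-$, then $P'$ runs from $z_i$ to $y$ and $f_{w'}=1-U$. In both cases (O2) follows from \eqref{eq:drop}.

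For (O3), let $t\in J_{j+1}$ and let $\Gamma'_t$ be the corresponding set for $\cP'$. For $s\in J_j$, write $W_s=U^\pm_{w,s,\theta}$ with the chosen sign. By \eqref{eq:thin} and the bound on $\tau_{i+1}-\tau_i$,
\[
\one_{\Gamma'_t}\leq\sum_{s\in J_j,\ \tau\leq s<\tau+K^3}\one_{\Gamma_s}\cdot W_s\cdot\one\{W_s^{[t]}\leq2\rho\}.
\]
The last two factors of each term are $\cF_s$-measurable, because all levels of $J_{j+1}$ are below $s$. Apply $\E_t=\E_t\E_s$ to the term. By the old (O3) and Lemma~\ref{lem:stop}, the result is at most
\[
\kappa\,\E_t\big[W_s\cdot\one\{W_s^{[t]}\leq2\rho\}\big]\leq2\rho\kappa .
\]
There are at most $K^3$ terms, so $\E_t\one_{\Gamma'_t}\leq\kappa'$.

Finally, \eqref{eq:coarea} and the old (O4) give
\[
\frac{\kappa'\|\partial f_{w'}\|_1}{\beta'}=4K^3\kappa\|\partial U\|_1\leq4K^8\,\frac{\kappa\|\partial f_w\|_1}{\beta}\leq\frac{K^{9(j+1)}\phi}{C},
\]
which is (O4).
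\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
If the theorem fails, Lemmas~\ref{lem:base} and~\ref{lem:step} give an obstruction of depth $D$. By (O1), it contains a non-empty path with at most $(4/\gamma)(K^3/k)^{D-1}\leq1/2$ vertices. This is a contradiction.
\end{proof}

\section{Implementing the Template in Sublinear Time}\label{sec:implement}

\subsection{Implementing Step 1}

The following lemma is a variant of \cite[Lemma 4.4]{BKS23}. We need containers that keep almost all of $A\cup B$, so we include a proof.

\begin{lemma}\label{lem:container}
Let $x\in(0,1/20]$ be a constant, and let $A\subseteq V_0$ and $B\subseteq V_1$ have exponent $x$. In time $\Otil(n^{2-x})$ we can find, whp, an explicit witness for $(A,B)$ or an explicit container for $(A,B)$ of degree $O(n^{6x})$.
\end{lemma}

\begin{proof}
Let $\Delta=\lceil n^{2x}\rceil$. Query each pair in $V_0\times V_1$ independently with probability $1/\Delta$, and let $\hat G$ be the graph of edges found. If $G[A',B']$ has more than $2n\Delta^2$ edges, then by a Chernoff bound $\hat G[A',B']$ has more than $n\Delta$ edges, except with probability $e^{-n\Delta/4}$. So whp this implication holds for all $4^n$ pairs $(A',B')$ at once.

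Start with $A'=V_0$ and $B'=V_1$, and repeat the following.
\begin{enumerate}
\item Greedily compute a maximal edge set $F$ in $\hat G[A',B']$ with maximum degree at most $\Delta$. If $|F|\leq\xi n\Delta/4$, leave the loop.
\item Greedily split $F$ into $2\Delta$ matchings. For each of them, estimate its number of edges in $A\times B$ within $\pm\xi^7n$, using $O(\log n)$ samples. If an estimate is at least $2\xi^7n$, return that matching, which is a witness. Otherwise $F$ has at most $6\xi^7n\Delta$ edges in $A\times B$.
\item Sample each vertex of $V_1$ with probability $\Theta(\log n/(\xi^8\Delta))$, and test the sampled vertices for membership in $B$. For every $u\in A'$, this estimates the number of $F$-neighbours of $u$ in $B$ within $\pm\xi^4\Delta$. Remove from $A'$ all vertices whose estimate is at least $2\xi^4\Delta$.
\item Remove from $B'$ all vertices with at least $\xi\Delta/8$ $F$-neighbours in the new $A'$.
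\end{enumerate}
All estimates are accurate whp, by Chernoff bounds. A vertex removed in item 3 has at least $\xi^4\Delta$ $F$-neighbours in $B$, so at most $6\xi^3n$ such vertices lie in $A$. Afterwards at most $3\xi^4n\Delta$ edges of $F$ join $A'$ to $B$. So item 4 removes at most $24\xi^3n$ vertices of $B$.

After item 4, at most $\xi n\Delta/8$ edges of $F$ lie in $A'\times B'$. Thus at least $\xi n\Delta/8$ edges of $F$ have lost an endpoint, and at least $\xi n/8$ vertices were removed. Hence there are at most $16/\xi$ full iterations. Together they remove at most $480\xi^2n$ vertices of $A\cup B$.

On leaving the loop, remove the vertices of $F$-degree $\Delta$. There are at most $\xi n/2$ of them. By maximality, every remaining edge of $\hat G[A',B']$ lies in $F$. So $G[A',B']$ has at most $2n\Delta^2$ edges. Finally, query each pair in $A'\times B'$ afresh with probability $1/\Delta$, and remove the vertices at which more than $\Delta^2$ edges are found. Whp all remaining vertices have degree at most $2\Delta^3$. Also whp, all vertices removed in this last step had degree at least $\Delta^3/2$, so there are at most $8n/\Delta$ of them. In total we have removed at most $480\xi^2n+\xi n/2+8n/\Delta\leq\xi n$ vertices of $A\cup B$.

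We make $\Otil(\Delta+n/\Delta)$ membership queries, each in time $\Otil(n^{1+x})$. The other work takes time $\Otil(n^2/\Delta+n\Delta^2)$. The total is $\Otil(n^{2-x})$.
\end{proof}

\subsection{Implementing Steps 2 and 3}

\begin{lemma}\label{lem:implement}
Let $M$ have exponent $x_0$, where $x_0>0$ is a constant. Put $x_t=(13N)^tx_0$ and suppose that $x_S\leq1/20$. Then Algorithm~\ref{alg:template} can be implemented, whp, in time $\Otil(n^{2-x_0})$. Its output is given as a union of $O(1)$ matchings of exponent $x_S$.
\end{lemma}

\begin{proof}
We label the cells of $\cF^{r+1}_t$ by pairs of signatures, and we enumerate measurable sets as sets of possible labels. By induction on $r$, the numbers of labels, containers and matchings are bounded by a function of $\gamma$. So there are $O(1)$ subroutine calls, and whp all of them succeed.

We show by induction on $r$ that $\cF^r_t$ has exponent $(12r+1)x_{t-1}$ for every $t$. This quantity is at most $x_t$ for all $r\leq N$. The case $r=0$ needs only the oracle for $M$. Now consider round $r$.

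At level $t$ we perform Step 1 by Lemma~\ref{lem:container} with $x=x_t$. This takes time $\Otil(n^{2-x_t})$. It gives explicit witnesses, and explicit containers of degree $O(n^{6x_t})$.

In Step 2 at level $t$, the container $(A',B')$ has level less than $t$, so its degree is $O(n^{6x_{t-1}})$. It is explicit, so we have adjacency-matrix access to $G[A',B']$, viewed as a graph on $V$. Apply Lemma~\ref{lem:lowdeg} to this graph and $Z=A\cup B$. In time $\Otil(n^{1+x_t})$ we obtain the required matching, with exponent $(12r+1)x_{t-1}+12x_{t-1}$.

In Step 3, a label of $\cF^{r+1}_t$ is computed by $O(1)$ queries to $M$, to $\cF^r_t$, to explicit objects, and to this round's matchings of level at most $t$. All of these have exponent at most $(12(r+1)+1)x_{t-1}$. This completes the induction.
\end{proof}

\subsection{Extracting the Next Matching}

\begin{lemma}\label{lem:round}
Let $H\subseteq G$ be a union of $O(1)$ matchings of exponent $x$, one of which is $M$. Without further queries, we obtain a matching of exponent $x$ and size at least $\max\{|M|,\mm(H)-\xi n\}$.
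\end{lemma}

\begin{proof}
Colour each edge of $H$ by the first of the given matchings that contains it. This is a proper edge colouring. Start from $M$, and go through the odd lengths $\ell\leq2/\xi$ in increasing order. For each $\ell$, go through all sequences of $\ell$ colours. For each sequence, augment simultaneously along all augmenting paths in $H$ that have this colour sequence when read from their end in $V_0$.

We claim that no augmenting path is shorter than $\ell$ while length $\ell$ is processed. Given this, two augmenting paths of length $\ell$ that share a vertex have it in the same position, since otherwise splicing them would give a shorter one. If they also have the same colour sequence, they coincide. So the paths used in one step are disjoint. By Lemma~\ref{lem:hk}, augmenting along them creates no shorter augmenting path. By the same lemma, an augmenting path of length $\ell$ present after all sequences of length $\ell$ is disjoint from all the paths used for this length. It was then augmenting throughout and would have been used. So no such path remains, which proves the claim for the next length.

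At the end, every augmenting path has more than $2/\xi$ vertices. So the matching is within $\xi n$ of maximum. There are $O(1)$ steps. A query after a step takes $O(1)$ queries to the previous matching and to the given ones, so the exponent remains $x$.
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:main}

\subsection{Proof of Theorem~\ref{thm:matching}}

Let $\Phi=2C\lambda$ and $x=(13N)^{-S\Phi}/20$. Start from the empty matching, which has exponent $x$, and run $\Phi$ phases. Each phase applies Lemma~\ref{lem:implement} and then Lemma~\ref{lem:round}. A phase multiplies the exponent by $(13N)^S$, so all exponents are at most $1/20$. The total time is $\Otil(n^{2-x})$.

The gap $\phi=\mm(G)-|M|$ never increases. If $\phi\geq\gamma n$, then by Theorem~\ref{thm:phase} one phase reduces it to at most
\[
\phi-\phi/C+\xi n\leq\Big(1-\frac1{2C}\Big)\phi .
\]
Since $(1-1/(2C))^{\Phi}\leq\gamma$, the final gap is at most $\gamma n$. Querying the final oracle at $O(\log n)$ random vertices estimates $|M|$ within $\pm\gamma n$ whp. Running all of this with $\gamma/2$ in place of $\gamma$ gives the stated accuracy. The running time is $O(n^{2-\varepsilon})$ for $\varepsilon=x/2$, and
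\[
\log(1/\varepsilon)=O(S\,C\,\lambda\log N)\leq L(\gamma)^{O(1)},
\]
with absolute implied constants. \qed

\subsection{Proof of Theorem~\ref{thm:emd} and Corollary~\ref{cor:close}}

We first add weights, using the unfolding of \cite{KLST01}.

\begin{lemma}\label{lem:weights}
Given query access to weights $\omega:V_0\times V_1\to[0,1]$, we can estimate the maximum weight of a matching within $\pm\gamma n$, whp, in time $O(n^{2-\varepsilon})$ with $\varepsilon\geq\exp(-L(\gamma)^{O(1)})$.
\end{lemma}

\begin{proof}
Let $p=\lceil2/\gamma\rceil$ and $\bar\omega=\lfloor p\,\omega\rfloor$, and let $\bar W$ be the maximum $\bar\omega$-weight of a matching. Then $\bar W/p$ is within $\gamma n/2$ of the answer. Form a graph $\bar G$ with copies $v_1,\dots,v_p$ of each vertex $v$, in which $u_i$ and $v_j$ are adjacent if $i+j=\bar\omega(u,v)+1$.

A pair of weight $a$ yields $a$ disjoint edges of $\bar G$, so $\mm(\bar G)\geq\bar W$. Conversely, Egerv\'ary's theorem gives non-negative integers $y_v$ with sum $\bar W$ and $y_u+y_v\geq\bar\omega(u,v)$ for all pairs. The copies $v_i$ with $i\leq y_v$ cover $\bar G$, so $\mm(\bar G)\leq\bar W$. Apply Theorem~\ref{thm:matching} to $\bar G$ with accuracy $\gamma/2$, and divide the estimate by $p$.
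\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:emd}]
Draw $m=\lceil16n/\gamma^2\rceil$ samples from each distribution, and let $\hat\mu,\hat\nu$ be the empirical distributions. By Cauchy--Schwarz, the expected total variation distance $\tv(\mu,\hat\mu)$ is at most $\frac12\sqrt{n/m}\leq\gamma/8$. Changing one sample changes this distance by at most $1/m$. So McDiarmid's inequality gives $\tv(\mu,\hat\mu)\leq\gamma/4$ whp, and likewise for $\nu$. For costs in $[0,1]$, replacing one marginal changes the EMD by at most the total variation distance between the old and the new marginal. Hence $|\emd(\mu,\nu)-\emd(\hat\mu,\hat\nu)|\leq\gamma/2$.

Let $W$ be the maximum weight of a matching between the two lists of samples, under the weights $1-d$. These weights are non-negative, so a perfect matching attains $W$, and $\emd(\hat\mu,\hat\nu)=1-W/m$. Lemma~\ref{lem:weights} estimates $W/m$ within $\pm\gamma/2$ in time $O(m^{2-\varepsilon})=O(n^{2-\varepsilon})$.
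\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:close}]
We follow \cite{BR24}. Let $\mu'$ have support size at most $n$ and satisfy $\emd(\mu,\mu')\leq\alpha$. Couple each sample from $\mu$ optimally with a sample from $\mu'$, and let $\hat\mu'$ be the empirical distribution of the latter samples. By the triangle inequality,
\[
\emd(\mu,\hat\mu)\leq\emd(\mu,\mu')+\tv(\mu',\hat\mu')+\emd(\hat\mu',\hat\mu).
\]
The right-hand side has expectation at most $2\alpha+\gamma/8$. McDiarmid's inequality gives $\emd(\mu,\hat\mu)\leq2\alpha+\gamma/4$ whp, and likewise for $\nu$. Adding the estimation error $\gamma/2$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:knapsack}}

Pad both sides to $n$ vertices. If $B=0$, apply Theorem~\ref{thm:matching} to the edges of cost zero. Otherwise, let $m^*$ be the largest size of a fractional matching of cost at most $B$. By integrality of minimum-cost flows, the quantity we want is $\lfloor m^*\rfloor$.

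Let $c(e)$ be the cost of an edge $e$. For $z\geq0$, let $W(z)$ be the maximum weight of a matching when each edge $e$ has weight $\max\{0,1-z\,c(e)\}$ and non-edges have weight $0$. Linear programming duality gives
\[
m^*=\min_{z\geq0}\big(zB+W(z)\big).
\]
A minimizer satisfies $zB\leq n$, and $W$ is non-increasing. So restricting $z$ to the values $i\gamma n/(3B)$ with $0\leq i\leq\lceil3/\gamma\rceil$ raises the minimum by at most $\gamma n/3$. For each of these values, estimate $W(z)$ within $\pm\gamma n/3$ by Lemma~\ref{lem:weights}. Return the smallest resulting estimate of $zB+W(z)$. The error is at most $2\gamma n/3+1\leq\gamma n$. \qed

\begin{thebibliography}{APRSU10}

\bibitem[ABRR25]{ABRR25} A.~Azarmehr, S.~Behnezhad, M.~Roghani and A.~Rubinstein. Tight pair query lower bounds for matching and Earth Mover's Distance. arXiv:2510.16351, 2025.

\bibitem[AFKS00]{AFKS00} N.~Alon, E.~Fischer, M.~Krivelevich and M.~Szegedy. Efficient testing of large graphs. \emph{Combinatorica} 20, 2000.

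\bibitem[APRSU10]{APRSU10} M.~\AA strand, V.~Polishchuk, J.~Rybicki, J.~Suomela and J.~Uitto. Local algorithms in (weakly) coloured graphs. arXiv:1002.0125, 2010.

\bibitem[AWR17]{AWR17} J.~Altschuler, J.~Weed and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017.

\bibitem[AZ23]{AZ23} A.~Andoni and H.~Zhang. Sub-quadratic $(1+\epsilon)$-approximate Euclidean spanners, with applications. \emph{FOCS}, 2023.

\bibitem[BKS23]{BKS23} S.~Bhattacharya, P.~Kiss and T.~Saranurak. Dynamic $(1+\epsilon)$-approximate matching size in truly sublinear update time. \emph{FOCS}, 2023. Numbering refers to arXiv:2302.05030.

\bibitem[BR24]{BR24} L.~Beretta and A.~Rubinstein. Approximate Earth Mover's Distance in truly-subquadratic time. \emph{STOC}, 2024. arXiv:2310.19514.

\bibitem[BRR23a]{BRR23a} S.~Behnezhad, M.~Roghani and A.~Rubinstein. Sublinear time algorithms and complexity of approximate maximum matching. \emph{STOC}, 2023.

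\bibitem[BRR23b]{BRR23b} S.~Behnezhad, M.~Roghani and A.~Rubinstein. Local computation algorithms for maximum matching: new lower bounds. \emph{FOCS}, 2023.

\bibitem[BRR24]{BRR24} S.~Behnezhad, M.~Roghani and A.~Rubinstein. Approximating maximum matching requires almost quadratic time. \emph{STOC}, 2024.

\bibitem[CR26]{CR26} E.~Cohen and M.~Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024, 2026.

\bibitem[HK73]{HK73} J.~Hopcroft and R.~Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. \emph{SIAM J.\ Comput.} 2, 1973.

\bibitem[KLST01]{KLST01} M.-Y.~Kao, T.-W.~Lam, W.-K.~Sung and H.-F.~Ting. A decomposition theorem for maximum weight bipartite matchings. \emph{SIAM J.\ Comput.} 31, 2001.

\bibitem[KW82]{KW82} D.~Kleitman and K.~Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41, 1982.

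\bibitem[LMR19]{LMR19} N.~Lahn, D.~Mulchandani and S.~Raghvendra. A graph theoretic additive approximation of optimal transport. \emph{NeurIPS}, 2019.

\bibitem[TTV09]{TTV09} L.~Trevisan, M.~Tulsiani and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.

\end{thebibliography}
\end{document}
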